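# Half the Orders Suffice: The Exact Cost of Higher-Order Denoising Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising score matching learns the order-$k$ score $\nabla^k\log p$ by regression on a target built from the scores of all orders below $k$. We ask which of these scores are needed, and whether fewer quantities of some other kind could replace them. For every smooth positive additive noise, we prove that a set of lower orders supports an unbiased target exactly when $k$ is not a sum of the omitted orders. In particular, the first $\lfloor k/2\rfloor$ orders suffice. In dimension $d$ this reduces the auxiliary outputs from $\Theta(d^{k-1})$ to $\binom{d+\lfloor k/2\rfloor}{d}-1$. The count is optimal among all pointwise schemes based on estimating equations or continuous cascades of losses: with one output fewer, the worst-case error is bounded away from zero. More generally, we determine the least number of outputs for every family of linear combinations of scores. For a single combination it is $\max(n_+,n_-)$, where $n_\pm$ count the positive and negative eigenvalues of an explicit Hankel matrix. If errors in the auxiliary outputs must affect the target only at second order, it is $n_++n_--1$.

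## 1 INTRODUCTION

Denoising score matching (DSM) turns the estimation of $s_1=\nabla\log p$, for a noised density $p$, into a regression problem (Vincent, 2011). The higher scores $s_k=\nabla^k\log p$ are used for uncertainty quantification and for likelihood training of diffusion models (Meng et al., 2021; Lu et al., 2022). A small squared error in $s_1$ does not control the derivatives of that error, so these works regress each order on a target of its own.

Zhang et al. (2025) extend the approach to every order and every smooth noise kernel $q(y\mid x)$. For a clean sample $x$ and its noisy version $y$, they set

$$
h_1=\nabla_y\log q(y\mid x),\qquad h_k=\nabla_y h_{k-1}+h_{k-1}\otimes\big(h_1-s_1(y)\big),\tag{1}
$$

and show that $\mathbb E[h_k\mid y]=s_k(y)$. Expanding (1) brings in all of $s_1,\dots,s_{k-1}$, which amounts to $\Theta(d^{k-1})$ unknown numbers at each input $y\in\mathbb R^d$. They also compare how three second-order targets react to an error in $s_1$.

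Their construction leaves a prior question unasked: *what must be learned before an order-$k$ score can be learned by denoising?* We answer it exactly, with four results.

- **Which orders are needed.** A set of lower orders supports an unbiased target if and only if $k$ is not a sum of omitted orders. A single target works for all such sets (Theorem 3.1).
- **The least number of outputs.** We allow arbitrary learned auxiliary quantities and any linear query about the scores. The optimum is the least codimension of a subalgebra annihilated by the query. Least-squares regressions attain it, and narrower schemes cannot even approach zero error (Theorem 3.2).
- **Closed forms.** For the full tensor $s_k$, learning the lower half of the orders is optimal. When $d\ge2$, every optimal scheme must recover them. For a scalar query, the optimum is given by the inertia of a matrix (Theorems 3.3 and 3.4).
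- **The cost of robustness.** We find the exact number of outputs needed for a target that is insensitive, to first order, to errors in those outputs. For the full tensor, every lower order is then required (Theorem 3.6).

## 2 PRELIMINARIES

**Setting:** Fix $k\ge2$, a noise level and a noisy input $y$. The kernel $q(y\mid x)$ is positive and $C^k$ in $y$. We consider data laws $p_0$ for which $p(y)=\int q(y\mid x)\,p_0(dx)$ may be differentiated $k$ times under the integral. Let $\pi$ denote the posterior law of $x$ given $y$.

**Scores as Taylor coefficients:** Let $A$ be the algebra of real polynomials in $u\in\mathbb R^d$, with terms of degree above $k$ discarded. Write $A_j$ for the forms of degree $j$, and $[a]_j$ for the degree-$j$ part of $a$. Put $A_{\ge j}=\bigoplus_{i\ge j}A_i$ and $A_+=A_{\ge1}$. The series for $\exp$ and $\log$ terminate and give inverse bijections between $A_+$ and $1+A_+$.

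Let $m_x$ and $M_\pi$ be the Taylor polynomials of $q(y+u\mid x)/q(y\mid x)$ and $p(y+u)/p(y)$. By Bayes' rule,

$$
M_\pi=\mathbb E_\pi\, m_x,\qquad \ell:=\log M_\pi=\sum_{j=1}^k\frac{s_j[u^{\otimes j}]}{j!}.\tag{2}
$$

Recursion (1) states that $(q/p)h_k=\nabla\big((q/p)h_{k-1}\big)$, so

$$
h_k=\nabla_u^{k-1}\big(e^{-\ell}\,\nabla_u m_x\big)(0).\tag{3}
$$

**Queries:** Often only part of a score tensor is wanted. An operator $P=\sum_{1\le|\alpha|\le k}c_\alpha\partial^\alpha$ acts on $A$ as the functional $P(a)=(Pa)(0)$. Its *symbol* is the polynomial $\sum c_\alpha\xi^\alpha$. A *query* is a nonzero linear space $\mathcal W$ of such operators. Its value $\Phi(\pi)$ is the vector of the numbers $P\log p(y)=P(\log M_\pi)$, with $P$ ranging over a fixed basis of $\mathcal W$. We write

$$
\mathcal W^\perp=\{a\in A_+ : P(a)=0\text{ for all }P\in\mathcal W\}.
$$

**Rich classes of data:** Let $\mathcal Q$ be a convex class of posteriors. A *full simplex* is the convex hull of $\dim A$ members of $\mathcal Q$ whose polynomials $M_\pi$ are affinely independent. We call $\mathcal Q$ *rich* if it contains a full simplex.

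**Lemma 2.1.** *Let $q(y\mid x)=\varphi(y-x)$, where $\varphi$ is any positive $C^k$ probability density. The posteriors of finitely supported data laws form a rich class. So do those of smooth compactly supported data densities.*

This includes Gaussian, Cauchy and Student-$t$ noise. From now on $\mathcal Q$ is rich. Only the lower bounds use this assumption.

**Training schemes:** We describe a training procedure by the values its outputs take at $y$, given unlimited data and capacity.

**Definition 2.2.** A *scheme of width $n$* is a map $\Gamma:\mathcal Q\to\mathbb R^n$ with at least one of the following properties.

- **(E)** There is an estimating function $V(r,x)\in\mathbb R^n$ such that $\Gamma(\pi)=r$ if and only if $\mathbb E_\pi V(r,x)=0$.
- **(C)** The level sets of $\Gamma$ are convex, and $\Gamma$ is continuous on each full simplex.

The scheme is *exact* if $\Phi=\psi\circ\Gamma$ for some read-out map $\psi$. The best error at width $n$ is

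$$
\varepsilon_n=\inf_{\Gamma,\psi}\ \sup_{\pi\in\mathcal Q}\big\|\psi(\Gamma(\pi))-\Phi(\pi)\big\|.
$$

The width counts all outputs, including those that report the query. No regularity is required of $V$ or $\psi$.

Property (E) covers stop-gradient training with a unique fixed point. Property (C) covers any cascade in which each block of outputs is the unique minimiser of an expected loss that may involve earlier blocks, provided the minimisers vary continuously. Indeed, a common minimiser under two laws is also a minimiser under their mixtures. Some condition of this kind is necessary, since otherwise one real number could encode many.

## 3 ANALYSIS

We first allow only scores as auxiliary quantities (Section 3.1). We then remove that restriction (Section 3.2), evaluate the optimum (Section 3.3) and add a robustness requirement (Section 3.4). All proofs are in Appendix A.

### 3.1 Which Lower Orders Are Needed

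Let $\hat s_1,\dots,\hat s_{k-1}$ be arbitrary symmetric tensors, viewed as guesses of the scores at $y$. Define

$$
\hat\ell=\sum_{j<k}\frac{\hat s_j[u^{\otimes j}]}{j!},\qquad \tau_k=\nabla_u^k\big(e^{-\hat\ell}\,m_x\big)(0).\tag{4}
$$

This target can be computed by the step in (1), started from a different initial value. Put $g_0=1$ and $g_j=\nabla g_{j-1}+g_{j-1}\otimes\nabla(\log m_x-\hat\ell)$. Then $\tau_k=g_k(0)$.

**Theorem 3.1.** *(i) With $\delta_j=[\ell-\hat\ell]_j$ for $1\le j<k$,*

$$
\frac{(\mathbb E_\pi\tau_k-s_k)[u^{\otimes k}]}{k!}=\sum_{n=2}^k\frac1{n!}\sum_{j_1+\dots+j_n=k}\delta_{j_1}\cdots\delta_{j_n}.\tag{5}
$$

*(ii) Let $S\subseteq\{1,\dots,k-1\}$. There is a target $T$ with*

$$
\mathbb E_\pi\, T\big(x,(s_j)_{j\in S}\big)=s_k\quad\text{for all }\pi\in\mathcal Q
$$

*if and only if $k$ is not a sum of elements of $\{1,\dots,k-1\}\setminus S$, with repetitions allowed. In that case $\tau_k$ is such a target, whatever values are inserted for the omitted scores.*

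**Remark.** The set $S=\{1,\dots,\lfloor k/2\rfloor\}$ always qualifies. No set with fewer elements does, because $S$ must meet every pair $\{j,k-j\}$. Knowing orders $1,\dots,a$ gives unbiased targets for exactly the orders up to $2a+1$. If each round regresses scores on targets built from earlier scores, then exactly $\lceil\log_2(k+1)\rceil$ rounds are needed to reach $s_k$.

The target $h_k$ lacks this tolerance. By (3), an error in $s_{k-1}$ alone gives it the bias $s_1\otimes(s_{k-1}-\hat s_{k-1})$.

### 3.2 The Least Width of Any Scheme

A scheme might learn posterior quantiles, data-dependent projections of scores, or quantities unrelated to scores. The next theorem accounts for all of these. A *subalgebra* will mean a linear subspace of $A_+$ closed under multiplication. Define

$$
w(\mathcal W)=\min\{\dim A_+-\dim B:\ B\subseteq\mathcal W^\perp\text{ is a subalgebra}\}.\tag{6}
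$$

**Theorem 3.2.** *For every query $\mathcal W$ there is an exact scheme of width $w(\mathcal W)$. It is a cascade in which each output is the posterior mean of an explicit target, and it satisfies both (E) and (C). For every $n<w(\mathcal W)$, we have $\varepsilon_n>0$.*

**Remark.** The threshold (6) does not depend on the noise. Subalgebras arise because a scheme of width $n$ cannot distinguish laws along a flat piece of codimension $n$. If $P(\log M)$ is constant along the line $M(1+\lambda a)$, then $P$ annihilates every power of $a$. Conversely, for a subalgebra $B$, the set $1+B$ is a group. Its cosets are flat and partition $1+A_+$, and regression can find the coset containing $M_\pi$.

### 3.3 Closed Forms for the Least Width

Write $\nu=\lfloor k/2\rfloor$, and let $\Delta$ be the Laplacian.

**Theorem 3.3.** *Let $\mathcal W$ consist of homogeneous operators of order $k$. Suppose it contains $\Delta^\nu$ if $k$ is even, or $\partial_1\Delta^\nu$ if $k$ is odd. Then*

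$$
w(\mathcal W)=\dim\mathcal W+\binom{d+\nu}{d}-1,
$$

*and this width is attained by learning $s_1,\dots,s_\nu$ and then the query.*

*Suppose further that the query is the full tensor $s_k$ and that $d\ge2$. Let $\Gamma$ be any exact scheme of this width, and let $\pi$ be interior to a full simplex. Then every $\pi'\in\mathcal Q$ with $\Gamma(\pi')=\Gamma(\pi)$ has the same scores $s_1,\dots,s_\nu$ as $\pi$.*

**Remark.** The single number $\Delta^\nu\log p$ therefore needs as many additional outputs as the whole tensor $s_{2\nu}$. Other scalar queries can be much cheaper, as the next result shows.

**Theorem 3.4.** *Let $\mathcal W$ be spanned by one operator $P=\sum c_\alpha\partial^\alpha$, not necessarily homogeneous. Form the symmetric matrix*

$$
H_{\alpha\beta}=(\alpha+\beta)!\,c_{\alpha+\beta},\qquad 0\le|\alpha|,|\beta|\le k,
$$

*where $c_\gamma=0$ if $\gamma=0$ or $|\gamma|>k$. If $H$ has $n_+$ positive and $n_-$ negative eigenvalues, then*

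$$
w(\mathcal W)=\max(n_+,n_-).
$$

### 3.4 The Least Width of a Robust Scheme

When all guesses in (4) are accurate, the bias (5) is of second order in their errors. When the upper half is omitted, the remaining errors can enter at first order. We now show that this trade cannot be avoided.

**Definition 3.5.** An exact scheme is *robust* if each $P\in\mathcal W$ has a target $T_P(r,x)$ with the following property. For all $\pi,\pi'\in\mathcal Q$, with $\pi_\epsilon=(1-\epsilon)\pi+\epsilon\pi'$,

$$
\mathbb E_{\pi_\epsilon}T_P\big(\Gamma(\pi),x\big)=P(\log M_{\pi_\epsilon})+o(\epsilon)\qquad\text{as }\epsilon\downarrow0.
$$

Thus outputs fitted to a slightly wrong law cause no first-order bias. This is a form of Neyman orthogonality (Chernozhukov et al., 2018).

Let $D(\mathcal W)$ be the dimension of the space spanned by the symbols of $\mathcal W$ and their partial derivatives of all orders.

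**Theorem 3.6.** *The least width of a robust scheme is $D(\mathcal W)-1$. It is attained by a scheme whose bias is $O(\|r-\Gamma(\pi)\|^2)$ as the outputs $r$ approach $\Gamma(\pi)$. For a single operator this width is $n_++n_--1$. For the full tensor $s_k$ it is $\binom{d+k}{d}-1$, the number of distinct entries of $s_1,\dots,s_k$.*

**Remark.** The robust width is obtained from (6) by replacing "subalgebra" with "ideal".

## 4 EVALUATIONS

The evaluations in this section are exact calculations. We report no training experiments.

**Common Queries:** Table 1 evaluates both widths, with details in Appendix A.8. Its third row is the quantity matched by Lu et al. (2022). For $d=3072$, the two widths in that row are $6{,}144$ and $4{,}726{,}272$. The last row shows that computing $w(\mathcal W)$ is NP-hard for general queries, already at $k=2$.

*Table 1: Least numbers of outputs. In the last row, $G$ is a simple graph on the $d$ coordinates with edge set $E$ and no isolated vertex, and $\mathrm{vc}(G)$ is the size of its smallest vertex cover.*

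| Query | Exact scheme | Robust scheme |
|---|---|---|
| $s_k$ | $\binom{d+k-1}{k}+\binom{d+\nu}{d}-1$ | $\binom{d+k}{d}-1$ |
| $\Delta\log p$ | $d+1$ | $d+1$ |
| $\nabla\Delta\log p$ | $2d$ | $2d+\binom{d+1}{2}$ |
| $\partial^\alpha\log p$ | $\lceil\frac12\prod_i(\alpha_i+1)\rceil$ | $\prod_i(\alpha_i+1)-1$ |
| $(\partial_i\partial_j\log p)_{ij\in E}$ | $\#E+\mathrm{vc}(G)$ | $\#E+d$ |

**Other Optimal Sets of Orders:** In one dimension the optimal scheme need not be unique. For $k=7$, the sufficient sets of three orders are $\{1,2,3\}$, $\{1,2,4\}$ and $\{1,3,5\}$. In any dimension, the odd scores can be learned without learning any even score.

**The Error Below the Threshold:** For Gaussian noise, losing one output is as bad, up to a constant, as making a constant prediction.

**Corollary 4.1.** *Let the noise be $\mathcal N(0,\sigma^2I)$, and let the data range over all laws on the ball of radius $R$. If $\mathcal W$ is homogeneous of order $k$, then*

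$$
\varepsilon_n=c_n(\mathcal W)\,R^k/\sigma^{2k},
$$

*where $c_n(\mathcal W)$ is finite and does not depend on $R$, $\sigma$ or $y$. It is positive exactly when $n<w(\mathcal W)$.*

The obstruction can be seen by hand for $d=1$ and $k=4$. Consider posteriors with mass $1-a$ at $0$ and mass $a/2$ at each of $\pm R$. They share $s_1$ and $s_3$, while $s_4=(a-3a^2)R^4/\sigma^8$. Any target that uses only $s_1$ and $s_3$ has a mean affine in $a$. Its bias is therefore at least $3R^4/(8\sigma^8)$ at one of $a=0,\frac12,1$.

**Sampling Variance:** Take any training pairs $(x_i,y_i)$ and weights $\omega_i$ summing to one, such as kernel weights around $y$. Let $\widehat M$ be the weighted average of the polynomials $m_{x_i}$, each expanded at its own $y_i$. Fit the outputs as local constants, replacing every posterior mean by this weighted average.

The construction in Appendix A.4 uses only that $M_\pi\in1+A_+$. It therefore returns $P(\log\widehat M)$ for every subalgebra $B\subseteq\mathcal W^\perp$. By (3) and induction on the order, recursion (1) fitted in this way returns the same value. For local averaging, the narrow and full schemes give identical estimates on every dataset.

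## 5 DISCUSSION AND LIMITATIONS

**Two roles of the lower orders.** The orders up to $k/2$ make $\tau_k$ unbiased. The orders between $k/2$ and $k$ reduce its sensitivity to errors in the first group. By (5), an error in the second group is always multiplied by an error in the first. Crude approximations of the largest tensors can therefore be used without affecting consistency.

**Scope of the lower bounds.** The bounds concern pointwise schemes, whose equations at $y$ involve only the outputs at $y$. They do not restrict methods that differentiate a network or compare its values at different inputs. Theorem 3.1 remains useful there: a first-order network need only be differentiated $\lfloor k/2\rfloor-1$ times to build the target, compared with $k-2$ times for (1). Width counts outputs per input, and does not measure parameters or running time.

**Finite networks.** The identity for local averaging need not hold for a network that shares parameters across inputs. Omitting orders can also change the conditional variance of the target, so the inverse-variance weights of Zhang et al. (2025) must be recomputed. We make no claim about which target trains better in practice.

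## 6 RELATED WORK

Meng et al. (2021) obtain higher-order objectives from Tweedie's formula. Lu et al. (2022) give error-bounded targets of orders two and three for Gaussian noise. Their targets are $\tau_2$ and a trace of $\tau_3$, and their third-order formula already remains unbiased under a wrong Hessian. Zhang et al. (2025) give recursion (1), which prompted our question. We know of no earlier lower bound on the auxiliary quantities that such methods require.

*Table 2: Denoising targets for $k\ge3$.*

| Target | Noise | Orders used | Bias from their errors |
|---|---|---|---|
| Meng et al. (2021) | exponential family | $1,\dots,k-1$ | first order |
| Lu et al. (2022), $k=3$ | Gaussian | $1,2$ | second order |
| Zhang et al. (2025) | smooth | $1,\dots,k-1$ | first order |
| $\tau_k$, narrowest exact scheme | smooth | $1,\dots,\lfloor k/2\rfloor$ | first order |
| $\tau_k$, narrowest robust scheme | smooth | $1,\dots,k-1$ | second order |

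Counting outputs through the geometry of level sets comes from property elicitation (Osband, 1985; Frongillo and Kash, 2021), where property (E) is called identifiability. Every central moment is identified by two equations, although Jia (2026) shows that the $k$th needs $k$ identifiable outputs if they must minimise a single loss. We do not impose a single loss. For Gaussian noise, scores are rescaled posterior cumulants up to known shifts. Our results therefore also give the identification complexity of every linear family of cumulants. For the $k$th scalar cumulant it is $\lfloor k/2\rfloor+1$.

Several algebraic ingredients are classical. For Gaussian noise, (4) is an Appell polynomial (Avram and Taqqu, 1987). The doubling of orders is that of Newton's method for power series (Brent and Kung, 1978). The maximal sets of omitted orders correspond to irreducible numerical semigroups with Frobenius number $k$ (Rosales and García-Sánchez, 2009). The number $D(\mathcal W)$ is the dimension of Macaulay's apolar algebra (Iarrobino and Kanev, 1999). The isotropic-ideal argument in Appendix A.6 follows an idea of Eisenbud and Levine (1977). Appendix A.7 uses the familiar principle that an orthogonal target is determined by the influence function.

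## 7 CONCLUSION

An unbiased denoising target for the order-$k$ score needs only the lower half of the orders. No pointwise scheme can use fewer outputs, whatever it chooses to learn. The upper half is exactly the additional cost of first-order robustness. Both thresholds are the same for every smooth positive additive noise, and both extend to arbitrary linear queries. It remains open how the bias decreases at widths between the two thresholds.

## A Proofs of the Theorems and Lemmas

On a full simplex $\Sigma$, the map $\pi\mapsto M_\pi$ is an affine bijection onto a set with nonempty interior in $1+A_+$. We identify $\Sigma$ with this image. A function integrable under an interior law of $\Sigma$ is integrable under every vertex, and its mean is then an affine function of $M\in\Sigma$.

We regard $\Phi$ as a polynomial map on $1+A_+$, and we fix a Euclidean norm on $A$. Codimensions are taken in $A_+$ unless stated otherwise.

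### A.1 Proof of Lemma 2.1

A mixture of posteriors is the posterior of a reweighted mixture of the data laws. Hence both classes are convex.

Suppose $\sum_{|\alpha|\le k}c_\alpha\partial^\alpha\varphi=0$. Taking Fourier transforms of tempered distributions gives $\big(\sum c_\alpha(i\omega)^\alpha\big)\hat\varphi(\omega)=0$. The function $\hat\varphi$ is continuous with $\hat\varphi(0)=1$. So the polynomial vanishes near $0$, and all $c_\alpha$ are zero.

It follows that no nonzero linear functional on $A$ annihilates every $m_x$. Choose points $x_i$ for which the $m_{x_i}$ form a basis of $A$. The point masses at the $x_i$ span a full simplex. Since $x\mapsto m_x$ is continuous, so do the posteriors of sufficiently narrow smooth bumps around these points. ∎

### A.2 Proof of Theorem 3.1

Put $\delta=\sum_{j<k}\delta_j$. By (2),

$$
\mathbb E_\pi\big(e^{-\hat\ell}m_x\big)=e^{\delta+[\ell]_k}=e^\delta+[\ell]_k\quad\text{in }A.
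$$

Taking the degree-$k$ part gives (5). If $\delta_j=0$ for all $j\in S$ and $k$ is not a sum of omitted orders, every product in (5) vanishes. This proves (i) and sufficiency in (ii).

For necessity, let $T$ be unbiased. Fix $M$ interior to a full simplex $\Sigma$, and put

$$
U=A_k\oplus\bigoplus_{1\le j<k,\ j\notin S}A_j.
$$

For small $a\in U$, the point $Me^a$ lies in $\Sigma$ and has the same scores of orders in $S$ as $M$. The target is therefore one fixed function of $x$ for all these laws. Its mean is affine in $Me^a$. Because $e^a$ has constant term $1$, that mean is a linear function of $e^a$.

Contract with $u^{\otimes k}/k!$ and subtract $[\log M]_k$. Unbiasedness gives a linear map $\Lambda:A\to A_k$ with

$$
\Lambda(e^a)=[a]_k
$$

for all small $a\in U$. Both sides are polynomial in $a$, so the identity holds on all of $U$.

Replace $a(u)$ by $a(\lambda u)$ and compare coefficients of $\lambda^k$. This gives $\Lambda([e^a]_k)=[a]_k$. Taking $a\in A_k$ shows that $\Lambda$ is the identity on $A_k$. Hence $[e^a]_k=[a]_k$ for all $a\in U$.

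Now take $a=\sum_{1\le j<k,\ j\notin S}u_1^j$, for which $[a]_k=0$. If $k$ were a sum of omitted orders, $[e^a]_k$ would be a positive multiple of $u_1^k$, a contradiction. ∎

### A.3 Two Lemmas on Level Sets

**Lemma A.1.** *Let $\Gamma$ have width $n$. Suppose the closed ball of radius $\rho>0$ about $M$ in $1+A_+$ lies in a full simplex. The set*

$$
K=\{v\in A_+:\ \|v\|\le\rho,\ \Gamma(M+v)=\Gamma(M-v)=\Gamma(M)\}
$$

*is convex and contains $0$. Every $(n+1)$-dimensional subspace of $A_+$ contains a vector of $K$ of norm $\rho$. In particular, $\operatorname{span}K$ has codimension at most $n$.*

*Proof.* Level sets are convex under either (E) or (C), so $K$ is convex. Fix a subspace $L$ of dimension $n+1$.

Under (E), the map $v\mapsto\mathbb E_{M+v}V(\Gamma(M),x)$ is the restriction of a linear map into $\mathbb R^n$. Its kernel contains some $v\in L$ of norm $\rho$, and then $v\in K$.

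Under (C), apply the Borsuk–Ulam theorem, which says that a continuous map from an $n$-sphere to $\mathbb R^n$ agrees at some pair of antipodal points. It gives $v\in L$ of norm $\rho$ with $\Gamma(M+v)=\Gamma(M-v)$. By convexity of level sets, this common value is $\Gamma(M)$.

Finally, a subspace of codimension greater than $n$ meets some $(n+1)$-dimensional subspace only at $0$. ∎

**Lemma A.2.** *Let $\Phi$ be constant on a convex set $F\subseteq1+A_+$. Let $M\in F$ and $L=\operatorname{span}(F-M)$. Then $M^{-1}L$ is contained in a subalgebra $B\subseteq\mathcal W^\perp$, and $\operatorname{codim}B\le\operatorname{codim}L$.*

*Proof.* The set $F$ has nonempty interior in $M+L$, and $\Phi$ is polynomial. So $\Phi$ is constant on $M+L$. For $a\in M^{-1}L$, $P\in\mathcal W$ and all real $\lambda$,

$$
0=P\big(\log(M+\lambda Ma)\big)-P(\log M)=\sum_{j=1}^k\frac{(-1)^{j-1}}{j}\lambda^jP(a^j).
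$$

Thus $P(a^j)=0$ for every $j\ge1$. By polarisation, $P(a_1\cdots a_j)=0$ for all $a_1,\dots,a_j\in M^{-1}L$. Let $B$ be the span of these products. Multiplication by $M^{-1}$ is a linear automorphism of $A_+$, which gives the bound on the codimension. ∎

### A.4 Proof of Theorem 3.2

**Lower bound.** Suppose $\varepsilon_n=0$. Choose schemes of width $n$ whose errors $e_i$ tend to zero. Fix $M$ and $\rho$ as in Lemma A.1, and let $K_i$ be the corresponding sets. The read-out is constant on $M+K_i$, so

$$
\|\Phi(M+v)-\Phi(M)\|\le2e_i\qquad\text{for all }v\in\overline{K_i}.
$$

By Blaschke's selection theorem, a subsequence of the uniformly bounded compact convex sets $\overline{K_i}$ converges in Hausdorff distance to a compact convex set $K_\infty\ni0$. By continuity, $\Phi$ is constant on $M+K_\infty$.

By compactness of spheres, every $(n+1)$-dimensional subspace contains a vector of $K_\infty$ of norm $\rho$. So $\operatorname{span}K_\infty$ has codimension at most $n$. Lemma A.2 now gives $w(\mathcal W)\le n$.

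**Construction.** Let $B\subseteq\mathcal W^\perp$ be any subalgebra. Its spaces of leading forms are

$$
B_j=\{[b]_j:\ b\in B\cap A_{\ge j}\}\subseteq A_j.
$$

Since $B_j\cong(B\cap A_{\ge j})/(B\cap A_{\ge j+1})$, we have

$$
\operatorname{codim}B=\sum_{j=1}^k(\dim A_j-\dim B_j).\tag{7}
$$

Choose a complement $C_j$ of $B_j$ in $A_j$, and put $C=\bigoplus_jC_j$. Removing leading forms one degree at a time shows that

$$
A_{\ge j}=(B\cap A_{\ge j})+\bigoplus_{i\ge j}C_i.
$$

Together with (7), this gives $A_+=B\oplus C$. Let $\Pi$ be the projection onto $C$ along $B$, and let $\Pi_j$ be its $C_j$ component. The last display also shows that $\Pi_j$ vanishes on $A_{\ge j+1}$.

For $r\in C$ define

$$
V(r,x)=\Pi\big(e^{-r}m_x-1\big)\in C.
$$

Because $B$ is a subalgebra, $\exp B=1+B$. Therefore

$$
\mathbb E_\pi V(r,x)=0\iff e^{-r}M_\pi\in1+B\iff\log M_\pi-r\in B\iff r=\Pi\log M_\pi.
$$

So $\Gamma(\pi)=\Pi\log M_\pi$ satisfies (E) and has width $\operatorname{codim}B$. It is polynomial in $M_\pi$, so it also satisfies (C). It is exact because $P(\Gamma(\pi))=P(\log M_\pi)$ for all $P\in\mathcal W$.

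To see the cascade, write $r_j=[r]_j$ and $r_{<j}=\sum_{i<j}r_i$. Modulo $A_{\ge j+1}$ we have $e^{-r}m_x\equiv e^{-r_{<j}}m_x-r_j$. The estimating equations are therefore

$$
r_j=\mathbb E_\pi\,\Pi_j\big(e^{-r_{<j}}m_x-1\big),\qquad j=1,\dots,k.
$$

Each is a regression on a target built from earlier outputs. Taking $B$ of least codimension completes the proof. ∎

### A.5 Proof of Theorem 3.3

**The width.** The space $B_*=A_{\ge\nu+1}\cap\mathcal W^\perp$ is a subalgebra, since any product of two of its elements is zero. Its codimension is

$$
\dim\mathcal W+\sum_{j=1}^\nu\dim A_j=\dim\mathcal W+\binom{d+\nu}{d}-1.
$$

The associated scheme learns $s_1,\dots,s_\nu$ and the query.

Now let $B\subseteq\mathcal W^\perp$ be any subalgebra, and put $\gamma_j=\dim A_j-\dim B_j$. Since $B_k\subseteq\mathcal W^\perp$, we have $\gamma_k\ge\dim\mathcal W$.

Let $f\in B_j$ and $g\in B_{k-j}$. Two elements of $B$ with these leading forms have product exactly $fg$, because higher terms are discarded. Thus

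$$
fg\in\mathcal W^\perp.\tag{8}
$$

Let $Z$ be a standard Gaussian vector. For a form $F$ of degree $2\nu$,

$$
\Delta^\nu F=2^\nu\nu!\,\mathbb EF(Z).
$$

For a form $F$ of degree $2\nu+1$, Gaussian integration by parts then gives

$$
\partial_1\Delta^\nu F=2^\nu\nu!\,\mathbb E[Z_1F(Z)].
$$

Let $P_0\in\mathcal W$ be the operator named in the theorem. For $1\le j\le\nu$ and $f\in A_j$, define $f^*\in A_{k-j}$ by

$$
f^*=\begin{cases}|u|^{k-2j}f,&k\text{ even},\\ u_1|u|^{k-2j-1}f,&k\text{ odd}.\end{cases}
$$

The Gaussian formulas show that $P_0(ff^*)>0$ whenever $f\ne0$. By (8), the injective linear map $f\mapsto f^*$ sends $B_j$ to a subspace meeting $B_{k-j}$ only at $0$. Hence $\gamma_{k-j}\ge\dim B_j$, that is,

$$
\gamma_j+\gamma_{k-j}\ge\dim A_j\qquad(1\le j<k/2).\tag{9}
$$

If $k$ is even and $j=\nu$, then $f^*=f$. So $B_\nu=0$ and $\gamma_\nu=\dim A_\nu$. Adding these bounds in (7) shows that $\operatorname{codim}B\ge\operatorname{codim}B_*$.

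**Optimal schemes.** Let the query be the full tensor, let $d\ge2$, and let $B$ have least codimension. Then every inequality (9) is an equality.

Suppose $B_j\neq0$ for some $j<k/2$. Since $A_k\cap\mathcal W^\perp=0$, and a product of nonzero polynomials is nonzero, (8) forces $B_{k-j}=0$. Then $\gamma_{k-j}=\dim A_{k-j}>\dim A_j$, contradicting equality in (9). So $B_j=0$ for all $j\le\nu$, which means $B\subseteq A_{\ge\nu+1}$.

Apply Lemma A.2 with $M=M_\pi$ to the convex set $F=\{M_{\pi'}:\Gamma(\pi')=\Gamma(\pi)\}$. By Lemma A.1, $\operatorname{span}(F-M)$ has codimension at most $w(\mathcal W)$. The resulting subalgebra $B$ therefore has least codimension. For $M_{\pi'}\in F$ we obtain

$$
M_\pi^{-1}M_{\pi'}\in1+B\subseteq1+A_{\ge\nu+1}.
$$

Taking logarithms shows that the scores of orders $1,\dots,\nu$ agree. ∎

### A.6 Proof of Theorem 3.4

The matrix $H$ represents the symmetric form $(a,b)\mapsto P(ab)$ on $A$ in the monomial basis. Call a subspace *isotropic* if the form vanishes identically on it. We use the standard fact that every maximal isotropic subspace of a real symmetric form has codimension $\max(n_+,n_-)$ in the ambient space. Denote this number by $N$.

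**Lower bound.** Let $B\subseteq\mathcal W^\perp$ be a subalgebra. Since $P(1)=0$, the space $\mathbb R1\oplus B$ is isotropic. Its codimension in $A$ equals that of $B$ in $A_+$. Hence $w(\mathcal W)\ge N$.

**Upper bound.** Let $I$ be an isotropic ideal of $A$ of largest dimension. Put

$$
I^\circ=\{a\in A:\ P(ab)=0\text{ for all }b\in I\}.
$$

This is an ideal containing $I$. We claim that $A_+I^\circ\subseteq I$, where a product of ideals means the span of the products of their elements.

If the claim fails, take the largest $j\ge1$ with $A_{\ge j}I^\circ\not\subseteq I$. For $a,a'\in A_{\ge j}$ and $b,b'\in I^\circ$ we have $aa'b\in A_{\ge j+1}I^\circ\subseteq I$. Hence $P\big((ab)(a'b')\big)=0$. Also $A_{\ge j}I^\circ\subseteq I^\circ$, so this ideal is orthogonal to $I$. Then $I+A_{\ge j}I^\circ$ is a larger isotropic ideal, a contradiction.

By the claim, if $b\in I^\circ$ and $P(b^2)=0$, then $I+\mathbb Rb$ is an isotropic ideal, and so $b\in I$. Thus $I$ is a maximal isotropic subspace, and it has codimension $N$ in $A$.

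Since $P\ne0$, the ideal $I$ is proper. Elements outside $A_+$ are invertible, so $I\subseteq A_+$, with codimension $N-1$ there. Finally, $B=I\cap\ker P$ is a subalgebra, because $I$ is an isotropic ideal. It lies in $\mathcal W^\perp$ and has codimension at most $N$. ∎

### A.7 Proof of Theorem 3.6

Define

$$
J=\{a\in A:\ P(ab)=0\text{ for all }P\in\mathcal W,\ b\in A\}.
$$

This is a proper ideal, so it lies in $A_+$. It is the largest ideal contained in $\mathcal W^\perp$. By Leibniz's rule, the symbol of the functional $a\mapsto P(u^\beta a)$ is the $\beta$th derivative of the symbol of $P$. Hence $J$ has codimension $D(\mathcal W)$ in $A$, and $D(\mathcal W)-1$ in $A_+$.

**Lower bound.** Let $\Gamma$ be robust of width $n$. The left side in Definition 3.5 is affine in $\epsilon$. It must therefore equal the first-order Taylor polynomial of $P(\log M_{\pi_\epsilon})$. Evaluating at $\epsilon=1$ and using $P(1)=0$ gives

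$$
\mathbb E_{\pi'}T_P(\Gamma(\pi),x)=P(\log M_\pi)+P\big(M_\pi^{-1}M_{\pi'}\big).\tag{10}
$$

Suppose $\Gamma(\pi_1)=\Gamma(\pi_2)$. By exactness, $P(\log M_{\pi_1})=P(\log M_{\pi_2})$. Subtracting the two instances of (10) gives

$$
P\big((M_{\pi_1}^{-1}-M_{\pi_2}^{-1})M_{\pi'}\big)=0\qquad\text{for all }\pi'\in\mathcal Q,\ P\in\mathcal W.
$$

By richness the $M_{\pi'}$ span $A$, so $M_{\pi_1}^{-1}-M_{\pi_2}^{-1}\in J$. Multiplying by $M_{\pi_1}M_{\pi_2}$ gives $M_{\pi_2}-M_{\pi_1}\in J$. Thus the set $K$ of Lemma A.1 lies in $J$, and $n\ge D(\mathcal W)-1$.

**Upper bound.** Use the scheme of Appendix A.4 with $B=J$, and set

$$
T_P(r,x)=P(r)+P\big(e^{-r}m_x\big).
$$

Let $\eta=\Gamma(\pi)-r$. Since $\log M_\pi-\Gamma(\pi)\in J$ and $J$ is an ideal, $e^{-r}M_\pi-e^\eta\in J$. Consequently,

$$
\mathbb E_\pi T_P(r,x)-P(\log M_\pi)=P(e^\eta-1-\eta)=O(\|\eta\|^2).
$$

Apply this with $\pi_\epsilon$ in place of $\pi$ and with $r=\Gamma(\pi)$. Then $\eta=O(\epsilon)$, because $\Gamma$ is polynomial in $M_\pi$. So the scheme is robust.

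For one operator, $J$ is the kernel of $H$, so $D(\mathcal W)=n_++n_-$. For the full tensor, the symbols and their derivatives span all polynomials of degree at most $k$, so $D(\mathcal W)=\binom{d+k}{d}$. ∎

### A.8 Proof of Corollary 4.1 and Verification of Table 1

**Corollary 4.1.** For Gaussian noise,

$$
m_x(u)=\exp\Big(\frac{(x-y)\cdot u}{\sigma^2}-\frac{|u|^2}{2\sigma^2}\Big).
$$

The coefficients of $m_x$ form a basis of the polynomials in $x$ of degree at most $k$. They are therefore linearly independent on any ball. The kernel is bounded above and below on the ball, so every law on it is the posterior of some data law on it. The class is thus rich.

Up to an additive term independent of $\pi$, the score $s_k$ is $\sigma^{-2k}$ times the $k$th cumulant tensor of $\pi$. That term can be absorbed into the read-out. The dilation $x\mapsto x/R$ maps schemes bijectively to schemes on the unit ball, and it divides this cumulant by $R^k$. This proves the scaling formula.

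The constant is finite because cumulants are bounded on laws on the unit ball. Theorem 3.2 determines when it is zero, since an exact scheme can be padded with constant outputs. ∎

**Table 1.** The exact widths in the first three rows follow from Theorem 3.3, and the robust width in the first row is part of Theorem 3.6. The remaining entries are as follows.

*Second row.* The symbol $|\xi|^2$ and its derivatives span a space of dimension $1+d+1$.

*Third row.* The $d$ symbols $\xi_i|\xi|^2$ have first derivatives $2\xi_i\xi_j+\mathbf 1_{i=j}|\xi|^2$. These span all quadratic forms, since the diagonal terms sum to $(d+2)|\xi|^2$. Hence $D=d+\binom{d+1}2+d+1$.

*Fourth row.* The matrix $H$ pairs $u^\beta$ with $u^{\alpha-\beta}$ for $0\le\beta\le\alpha$, and has no other nonzero entries. Each pair of distinct monomials contributes one positive and one negative eigenvalue. If $\alpha/2$ is integral, it contributes one more positive eigenvalue. Theorems 3.4 and 3.6 give the two entries.

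*Last row.* Let $B\subseteq\mathcal W^\perp$ be a subalgebra. By (8), every $a\cdot u\in B_1$ satisfies $a_ia_j=0$ for each edge $ij$. If a product of two linear functionals vanishes on a vector space, one of them vanishes on it. The coordinates that vanish on $B_1$ therefore form a vertex cover, and (7) gives $\operatorname{codim}B\ge\mathrm{vc}(G)+\#E$.

Equality holds for the subalgebra spanned by $A_2\cap\mathcal W^\perp$ and the $u_i$ with $i$ outside a smallest cover. Finally, the symbols $\xi_i\xi_j$ and their derivatives span a space of dimension $\#E+d+1$. ∎
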